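\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ques}[thm]{Question}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Rearrangement and reverse Brascamp--Lieb type inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider sup-convolutions of Borel functions on $\R^d$ along a finite system of non-zero vectors spanning $\R^n$. For $n=1$, Melbourne proved that spherically symmetric decreasing rearrangement of the functions does not increase the volume of any superlevel set. We prove that for $d\ge n$ these volumes increase by a factor of at most $(cd/n)^{n(n+1)/2}$, with $c$ absolute, regardless of the vectors, their number, and the increasing rule that combines the functions. For $d<n$ no bound has this uniformity. In every dimension, the factor can be taken to be $1$ exactly when the vectors lie on $n$ lines through the origin. For all other systems, the exact inequality fails already for products of log-concave functions. This answers Melbourne's question on a dual Brascamp--Lieb--Luttinger inequality in its functional form.
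\end{abstract}

\section{Introduction}

Sup-convolution is the functional counterpart of Minkowski addition, and the Pr\'ekopa--Leindler inequality (PLI) is the corresponding form of the Brunn--Minkowski inequality (BMI). Melbourne showed that behind PLI there is a rearrangement inequality. Below, $*$ is the spherically symmetric decreasing rearrangement, $f^*=(f_1^*,\dots,f_m^*)$, and $\M$ is a continuous coordinate increasing function (Definition \ref{def:M}), such as a product or a $p$-mean.

\begin{thm}[Melbourne \cite{Mel}]\label{thm:Mel}
For non-zero reals $t_1,\dots,t_m$ and Borel $f_i:\R^d\to[0,\infty)$, let $\square f(x)=\sup\{\M(f_1(y_1),\dots,f_m(y_m)):\sum_i t_iy_i=x\}$. Then for $\lambda\ge0$,
\[
|\{\square f^*>\lambda\}|\le|\{\square f>\lambda\}|.
\]
\end{thm}

This is the Euclidean case of \cite[Theorem 4.1]{Mel}, in the level set form given by its proof. Upon integration it sharpens PLI and the Borell--Brascamp--Lieb inequalities.

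PLI is also the simplest case of Barthe's reverse Brascamp--Lieb inequality \cite{Bar}, and this suggests replacing the scalars $t_i$ by vectors. By a \emph{system} we mean a finite list $V=(v_1,\dots,v_m)$ of non-zero vectors spanning $\R^n$. Write $v\otimes y$ for the $n\times d$ matrix $vy^T$, and for $X\in\R^{n\times d}$ put
\begin{equation}\label{eq:square}
\square f(X)\coloneqq\sup\Big\{\M(f_1(y_1),\dots,f_m(y_m)):\ \sum_{i=1}^m v_i\otimes y_i=X\Big\}.
\end{equation}
Let $C_d(V)\ge1$ be the least constant for which
\begin{equation}\label{eq:main}
|\{\square f^*>\lambda\}|\le C_d(V)\,|\{\square f>\lambda\}|
\end{equation}
for all $\M$, all Borel $f_i:\R^d\to[0,\infty)$ and all $\lambda\ge0$. Theorem \ref{thm:Mel} says that $C_d(V)=1$ when $n=1$. Our main result treats every $n$.

\begin{thm}\label{thm:main}
Let $n,d\ge1$, and let $V$ range over the systems in $\R^n$.
\begin{enumerate}
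\item[(i)] If $d\ge n$, then $C_d(V)\le(cd/n)^{n(n+1)/2}$, where $c\ge1$ is an absolute constant.
\item[(ii)] If $d<n$, then each $C_d(V)$ is finite, but $\sup_V C_d(V)=\infty$.
\item[(iii)] $C_d(V)=1$ if and only if the $v_i$ lie on $n$ lines through the origin. For any other system there are integrable log-concave $f_i$ such that $\int\square f<\int\square f^*$ with $\M(u)=u_1\cdots u_m$.
\end{enumerate}
\end{thm}

The volumes in \eqref{eq:main} are $nd$-dimensional. In terms of volume radii, the loss in (i) is therefore bounded by an absolute constant, and it tends to $1$ as $d/n\to\infty$, uniformly in $V$ and $m$. We do not claim that the exponent in (i) is optimal. Part (iii) answers \cite[Question 7.1]{Mel}, which asks when $\int\square f\ge\int\square f^*$ holds for the product. That inequality was proposed there as a dual to the Brascamp--Lieb--Luttinger inequality \cite{BLL}.

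A superlevel set of $\square f$ is a union of Minkowski sums. The lifting theorem of \cite{Mel} assumes that the rearranged sums are totally ordered by inclusion, so that only one sum has to be estimated at a time. The same assumption underlies the later comparison theorem for infimum convolutions of Duggal, Melbourne and Roberto \cite{DMR}. It fails for $n\ge2$. For a single sum, Zamir and Feder \cite{ZF} proved the exact inequality when $d=1$, and Barthe's inequality gives lower bounds in all dimensions, but these results do not control how different sums overlap. Our main tool is an overlap estimate for two such sums (Proposition \ref{prop:overlap}), which depends on the summands only through their volumes. For developments in other directions, see the stochastic PLI of Pivovarov and Rebollo Bueno \cite{PR}, the lifting of restricted geometric inequalities by Malliaris, Melbourne, Roberto and Roysdon \cite{MMRR}, and Haddad's matrix version \cite{Had} of the forward inequality of \cite{BLL}.

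Section \ref{sec:prelim} collects background. Section \ref{sec:lines} treats systems on $n$ lines, and deduces that $C_d(V)$ is always finite. Part (i) is proved in Section \ref{sec:lift} and applied in Section \ref{sec:app}. Section \ref{sec:low} completes the proof of (ii). Section \ref{sec:barthe} completes the proof of (iii) and ends with a question.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Lebesgue measure of a set, and for the Euclidean norm of a vector or of the entries of a matrix. The open unit ball of $\R^d$ is $B$, and $\omega_d=|B|$. For symmetric matrices, $S<G$ means that $G-S$ is positive definite. For vectors, $u'<u$ means $u_i'<u_i$ for all $i$. Given a system $V$ and a tuple $A=(A_1,\dots,A_m)$ of Borel subsets of $\R^d$, set
\[
V(A)\coloneqq\Big\{\sum_i v_i\otimes y_i:\ y_i\in A_i\Big\}\subseteq\R^{n\times d}.
\]
This set is analytic, hence measurable.

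\subsection{Rearrangements and superlevel sets}

For a Borel set $A$, let $A^*$ be the centered open ball of the same volume; it is empty if $|A|=0$ and is $\R^d$ if $|A|=\infty$. Tuples are rearranged entry by entry. For a function, $f^*$ is determined by $\{f^*>\lambda\}=\{f>\lambda\}^*$ for $\lambda\ge0$.

\begin{defn}[\cite{Mel}]\label{def:M}
We call $\M:[0,\infty)^m\to[0,\infty]$ \emph{continuous coordinate increasing} if $\M(u')<\M(u)$ whenever $u'<u$, if $\M(u)=0$ when some $u_i=0$, and if $\M(u)=\sup_{u'<u}\M(u')$ otherwise. The last two rules also define $\M$ when some coordinates are infinite.
\end{defn}

For $\lambda\ge0$, we have $\M(u)>\lambda$ exactly when $\M(q)>\lambda$ for some rational $q<u$. This gives the decomposition used in \cite{Mel},
\begin{equation}\label{eq:levels}
\{\square f>\lambda\}=\bigcup_{q\in\mathbb{Q}_+^m,\ \M(q)>\lambda}V(\{f_1>q_1\},\dots,\{f_m>q_m\}),
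\end{equation}
and likewise for $f^*$. We are thus led to inequalities of the form
\begin{equation}\label{eq:union}
\Big|\bigcup_q V^q\big((A^q)^*\big)\Big|\le C\,\Big|\bigcup_q V^q(A^q)\Big|,
\end{equation}
where $q$ runs over a countable set, each $V^q$ is a system in $\R^n$, and each $A^q$ is a tuple of Borel sets. If \eqref{eq:union} holds whenever all $V^q$ equal $V$, then $C_d(V)\le C$.

Call a set \emph{elementary} if it is a non-empty finite union of closed cubes from a grid.

\begin{lem}\label{lem:approx}
Fix $C<\infty$ and the systems $V^q$. If \eqref{eq:union} holds for every finite subfamily and all elementary sets, then it holds for the whole family and all Borel sets.
\end{lem}

\begin{proof}
First take a finite family of non-empty compact sets, and write each as a decreasing intersection of elementary sets. Passing to these larger sets does not decrease the left side. By compactness, the unions on the right decrease to $\bigcup_qV^q(A^q)$, so \eqref{eq:union} holds in this case.

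In general, discard the tuples that contain a null set, as they contribute nothing on the left. In each remaining set choose increasing compact subsets whose volumes tend to its volume. Their rearrangements increase to its rearrangement. Letting the finite subfamily increase as well, we conclude by continuity of measure.
\end{proof}

\subsection{Knothe maps}

\begin{defn}
A Borel map $T=(T_1,\dots,T_d)$ from an open ball of $\R^d$ into $\R^d$ is a \emph{Knothe map of rate} $w>0$ if
\begin{enumerate}
\item $T_k(y)$ depends only on $y_1,\dots,y_k$ and is strictly increasing in $y_k$;
\item on an open subset of full measure, $T$ is $C^1$ and $\prod_k\partial_kT_k=w^d$.
\end{enumerate}
\end{defn}

If $A$ is elementary, $A^*=rB$ and $\sigma>0$, then Knothe's construction \cite{Kno} gives such a map from $\sigma B$ into $A$, of rate $r/\sigma$. Indeed, the successive conditional distribution functions of the uniform measure on $\sigma B$ form a triangular diffeomorphism onto $(0,1)^d$ with Jacobian $1/|\sigma B|$. The conditional quantile functions of the uniform measure on $A$, with the cubes taken half open, form a piecewise affine triangular map of $(0,1)^d$ into $A$ with Jacobian $|A|$. We compose the two.

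The next lemma is Barthe's transport argument \cite{Bar}, run with Knothe maps.

\begin{lem}\label{lem:expand}
Let $V$ be a system, and let $T^i:D_i\to\R^d$ be Knothe maps of rates $w_i$. On $\{P\in\R^{n\times d}:P^Tv_i\in D_i\text{ for all }i\}$ define $\Theta(P)=\sum_iv_i\otimes T^i(P^Tv_i)$. Then for Borel $E\subseteq\R^{n\times d}$,
\[
|\Theta^{-1}(E)|\le\det\Big(\sum_iw_iv_iv_i^T\Big)^{-d}|E|.
\]
\end{lem}

\begin{proof}
Suppose that $P$ and $P'$ first differ in their $k$th columns, $p\ne p'$. The inner product of $p-p'$ with the $k$th column of $\Theta(P)-\Theta(P')$ is
\[
\sum_i\big(T^i_k(P^Tv_i)-T^i_k(P'^Tv_i)\big)(v_i\cdot p-v_i\cdot p').
\]
All terms are non-negative, and one is positive because the $v_i$ span. So $\Theta$ is injective.

The linear maps $P\mapsto P^Tv_i$ are onto, so $\Theta$ is $C^1$ on an open set of full measure in its domain. There its derivative is block triangular with respect to columns, with diagonal blocks $\sum_i\partial_kT^i_k\,v_iv_i^T$. For an $n$-element set $I$ of indices let $\Delta_I=\det((v_i)_{i\in I})^2$. By the Cauchy--Binet formula and H\"older's inequality, the Jacobian is
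\[
\prod_{k=1}^d\sum_I\Delta_I\prod_{i\in I}\partial_kT_k^i\ \ge\ \Big(\sum_I\Delta_I\prod_{i\in I}w_i\Big)^d=\det\Big(\sum_iw_iv_iv_i^T\Big)^d.
\]
The change of variables formula completes the proof.
\end{proof}

\subsection{Integrals over matrices}

For a positive definite $n\times n$ matrix $G$ let
\[
\Omega(G)\coloneqq\{X\in\R^{n\times d}:XX^T<G\},\qquad\beta\coloneqq|\Omega(I_n)|.
\]
Then $|\Omega(G)|=\beta(\det G)^{d/2}$. Let $H$ be a random positive definite matrix with density proportional to $e^{-\frac d2\tr H}$. Translating the positive cone shows that for positive semidefinite $S$,
\begin{equation}\label{eq:tail}
\mathbb{P}(H>S)=e^{-\frac d2\tr S}.
\end{equation}
Take $S=XX^T$ and integrate in $X$ to get
\begin{equation}\label{eq:moment}
\beta\,\mathbb{E}(\det H)^{d/2}=(2\pi/d)^{nd/2}.
\end{equation}
For $s\ge0$, the multivariate gamma integral \cite[Chapter 2]{Mui} is
\[
\int_{S>0}e^{-\tr S}(\det S)^s\,dS=\pi^{n(n-1)/4}\prod_{j=1}^n\Gamma\big(s+\tfrac{j+1}2\big).
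\]
Using it to evaluate the expectation in \eqref{eq:moment}, we find
\begin{equation}\label{eq:beta}
\beta=\pi^{nd/2}\prod_{j=1}^n\frac{\Gamma(\frac{j+1}2)}{\Gamma(\frac{d+j+1}2)}.
\end{equation}

When $d\ge n$, applying Gram--Schmidt to the rows of $X$ gives Bartlett's formula: for Borel $F\ge0$,
\begin{equation}\label{eq:bartlett}
\int_{\R^{n\times d}}F(XX^T)\,dX=c_{n,d}\int F(LL^T)\prod_{j=1}^nL_{jj}^{\,d-j}\,dL,
\qquad c_{n,d}=\prod_{j=1}^n\frac{2\pi^{(d-j+1)/2}}{\Gamma(\frac{d-j+1}2)}.
\end{equation}
Here $L$ runs over the lower triangular matrices with positive diagonal. Taking the rows in the opposite order shows that the same integral equals
\begin{equation}\label{eq:bartlett2}
c_{n,d}\int F(M^TM)\prod_{j=1}^nM_{jj}^{\,d-n-1+j}\,dM,
\end{equation}
with $M$ running over the same set of matrices.

\section{Rearrangement along independent lines}\label{sec:lines}

We start with the case in which nothing is lost. Here the rearranged sums need not be ordered, but they are products of ordered families. For $k=1$ the following lemma is the argument of \cite{Mel}.

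\begin{lem}\label{lem:product}
For $1\le j\le k$ let $\mu_j$ and $\alpha_j$ be $\sigma$-finite measures. Let $E_j^q$ and $F_j^q$ be measurable sets, indexed by countably many $q$, with $\mu_j(E_j^q)\ge\alpha_j(F_j^q)$. If for each $j$ the family $\{F_j^q\}_q$ is totally ordered by inclusion, then
\[
(\mu_1\otimes\dots\otimes\mu_k)\Big(\bigcup_q\prod_jE_j^q\Big)\ge(\alpha_1\otimes\dots\otimes\alpha_k)\Big(\bigcup_q\prod_jF_j^q\Big).
\]
\end{lem}

\begin{proof}
Fix all coordinates but the $j$th. The resulting section of the union is $\bigcup_{q\in Q}E_j^q$, where $Q$ is determined by the other factors. Moreover,
\[
\mu_j\Big(\bigcup_{q\in Q}E_j^q\Big)\ge\sup_{q\in Q}\alpha_j(F_j^q)=\alpha_j\Big(\bigcup_{q\in Q}F_j^q\Big).
\]
By Fubini's theorem, replacing $(\mu_j,E_j^q)$ by $(\alpha_j,F_j^q)$ does not increase the measure. Do this for each $j$ in turn.
\end{proof}

Note that $C_d(V)$ is unchanged when an invertible linear map is applied to all the $v_i$. It is also unchanged when one $v_i$ is multiplied by a non-zero scalar, since this amounts to a dilation of $f_i$.

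\begin{thm}\label{thm:lines}
If the $v_i$ lie on $n$ lines through the origin, then $C_d(V)=1$. For every system, $C_d(V)\le\binom mn m^{nd}$.
\end{thm}

\begin{proof}
In the first case we may assume $v_i=t_ie_{j(i)}$. Identifying a matrix with the list of its rows,
\[
V(A)=\prod_{j=1}^n\ \sum_{i:\,j(i)=j}t_iA_i.
\]
After rearrangement each factor is a centered ball, whose volume is no larger by BMI. Lemma \ref{lem:product} gives \eqref{eq:union} with $C=1$.

For a general system, take elementary sets with $A_i^*=r_iB$. Choose an $n$-element set $I$ maximizing $|\det((r_iv_i)_{i\in I})|$. By Cramer's rule, every $r_jv_j$ is a combination of the $r_iv_i$, $i\in I$, with coefficients in $[-1,1]$. Hence
\[
V(A^*)\subseteq m\sum_{i\in I}v_i\otimes A_i^*.
\]
On the other hand, $V(A)$ contains a translate of $\sum_{i\in I}v_i\otimes A_i$. In the basis $(v_i)_{i\in I}$, this is a product of translates of the $A_i$. So Lemma \ref{lem:product} gives \eqref{eq:union} with $C=m^{nd}$ for any family of tuples sharing the same $I$. Sum over $I$ and apply Lemma \ref{lem:approx}.
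\end{proof}

\section{Functional lifting without a total order}\label{sec:lift}

Throughout this section $d\ge n$. Put
\begin{equation}\label{eq:K}
\ell\coloneqq\pi^{nd/2}\prod_{j=1}^n\frac{\Gamma(\frac{d-n+1}4)}{\Gamma(\frac{d-j+1}2)},
\qquad
K_{n,d}\coloneqq\Big(\frac{4e}d\Big)^{nd/2}\Big(\frac\ell\beta\Big)^2.
\end{equation}
We will prove \eqref{eq:union} with $C=K_{n,d}$ by a second moment argument, of the kind C\'ordoba \cite{Cor} used for the Kakeya problem. It will be applied to suitable probability densities on the sets $V^q(A^q)$.

We first attach a matrix to each sum. This is Lewis's position \cite{Lew}, which Ball \cite{Bal} used to estimate volumes of zonoids.

\begin{lem}\label{lem:lewis}
For a system $V$ and $r_1,\dots,r_m>0$, there is a positive definite $G$ such that
\begin{equation}\label{eq:lewis}
G=\sum_i\frac{r_i}{\sigma_i}\,v_iv_i^T,\qquad\text{where }\sigma_i=(v_i^TG^{-1}v_i)^{1/2}.
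\end{equation}
For such a $G$, every $X\in V(r_1B,\dots,r_mB)$ satisfies $\tr(G^{-1}XX^T)\le n$.
\end{lem}

\begin{proof}
Consider $2\sum_ir_i(v_i^TSv_i)^{1/2}-\log\det S$ for $S>0$. As the $v_i$ span, the first term is at least a positive multiple of $\tr S^{1/2}$. So the function tends to infinity as $S$ leaves compact subsets of the cone, and it has a minimizer. The vanishing of the gradient there is \eqref{eq:lewis} with $G=S^{-1}$.

Multiplying \eqref{eq:lewis} by $G^{-1}$ and taking traces gives $\sum_ir_i\sigma_i=n$. Let $X=\sum_iv_i\otimes y_i$ with $|y_i|<r_i$, and set $P=G^{-1}X$ and $s=\tr(G^{-1}XX^T)=\tr(P^TGP)$. By Cauchy--Schwarz,
\[
s=\sum_iy_i\cdot P^Tv_i\le\Big(\sum_ir_i\sigma_i\Big)^{1/2}\Big(\sum_i\frac{r_i}{\sigma_i}|P^Tv_i|^2\Big)^{1/2}=\sqrt{ns}.\qedhere
\]
\end{proof}

Let $A$ be a tuple of elementary sets with $A_i^*=r_iB$. Take $G$ and $\sigma_i$ from the lemma, and Knothe maps $T^i:\sigma_iB\to A_i$ of rates $r_i/\sigma_i$. For $P\in\Omega(G^{-1})$ we have $|P^Tv_i|<\sigma_i$, so
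\[
\Theta(P)=\sum_iv_i\otimes T^i(P^Tv_i)
\]
is defined and lies in $V(A)$. Let $P$ be uniformly distributed on $\Omega(G^{-1})$. By Lemma \ref{lem:expand}, $\Theta(P)$ has a bounded density $\rho$, which vanishes outside $V(A)$. We say that $(G,\rho)$ is \emph{associated} with $(V,A)$.

\begin{prop}\label{prop:overlap}
If $(G,\rho)$ is associated with $(V,A)$ and $(G',\rho')$ with $(V',A')$, then
\[
\int\rho\rho'\le\frac{2^{nd/2}}{\beta}\det(G+G')^{-d/2}.
\]
\end{prop}

\begin{proof}
Let $P$ and $P'$ be independent and uniform on $\Omega(G^{-1})$ and $\Omega(G'^{-1})$. The density of $\Theta(P)-\Theta'(P')$ is $Z\mapsto\int\rho(X+Z)\rho'(X)\,dX$. It is continuous because $\rho,\rho'\in L^2$, so it suffices to bound it almost everywhere.

We fix the sum $\xi=P+P'$. Since $\xi\xi^T\le2PP^T+2P'P'^T$, this sum lies in $\Omega(2G^{-1}+2G'^{-1})$. For fixed $\xi$,
\[
\Theta(P)-\Theta'(\xi-P)=\sum_iv_i\otimes T^i(P^Tv_i)+\sum_jv_j'\otimes\widetilde T^j(P^Tv_j'),
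\]
where $\widetilde T^j(y)=-T'^j(\xi^Tv_j'-y)$. The two changes of sign cancel, so $\widetilde T^j$ is a Knothe map of the same rate as $T'^j$. Lemma \ref{lem:expand} therefore applies to the concatenation of $V$ and $V'$, and by \eqref{eq:lewis} the matrix appearing in it is $G+G'$. Integrating first in $P$ and then in $\xi$, we obtain for Borel $E$
\[
\mathbb{P}\big(\Theta(P)-\Theta'(P')\in E\big)\le
\frac{|\Omega(2G^{-1}+2G'^{-1})|}{|\Omega(G^{-1})|\,|\Omega(G'^{-1})|}\,\det(G+G')^{-d}\,|E|.
\]
As $G(G^{-1}+G'^{-1})G'=G+G'$, the fraction equals $\beta^{-1}2^{nd/2}\det(G+G')^{d/2}$.
\end{proof}

To sum these overlaps we need a matrix form of Hilbert's inequality. We prove it by Schur's test.

\begin{lem}\label{lem:hilbert}
For Borel $U\subseteq\R^{n\times d}$,
\[
\int_U\int_U\det(XX^T+YY^T)^{-d/2}\,dX\,dY\le\pi^{-nd/2}\ell^2\,|U|.
\]
\end{lem}

\begin{proof}
Set $\tau=(d-n-1)/2$, and note that $\tau>-1$ because $d\ge n$. For $X,Z\in\R^{n\times d}$ of rank $n$, write $XX^T=LL^T$ and $ZZ^T=M^TM$, with $L$ and $M$ lower triangular with positive diagonal. Then $|Z^TX|=|ML|$. Define
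\[
a(X)=\prod_jL_{jj}^{\,\tau-d+j},\qquad b(Z)=\prod_jM_{jj}^{-\tau-j}.
\]
On lower triangular matrices, $L\mapsto ML$ has Jacobian $\prod_jM_{jj}^{\,j}$, and $M\mapsto ML$ has Jacobian $\prod_jL_{jj}^{\,n+1-j}$. Integrating over lower triangular $N$ with positive diagonal,
\[
c_{n,d}\int e^{-|N|^2}\prod_jN_{jj}^{\,\tau}\,dN=c_{n,d}\,\pi^{n(n-1)/4}\Big(\tfrac12\Gamma\big(\tfrac{\tau+1}2\big)\Big)^n=\ell.
\]
Hence \eqref{eq:bartlett}, \eqref{eq:bartlett2} and the substitution $N=ML$ give
\begin{align*}
\int e^{-|Z^TX|^2}a(X)\,dX&=c_{n,d}\int e^{-|ML|^2}\prod_jL_{jj}^{\,\tau}\,dL=\ell\,b(Z),\\
\int e^{-|Z^TX|^2}b(Z)\,dZ&=c_{n,d}\int e^{-|ML|^2}\prod_jM_{jj}^{\,\tau}\,dM=\ell\,a(X).
\end{align*}
The second line uses $2\tau=d-n-1$ in both equalities. Our kernel is a Gaussian integral,
\[
k(X,Y)\coloneqq\det(XX^T+YY^T)^{-d/2}=\pi^{-nd/2}\int e^{-|Z^TX|^2-|Z^TY|^2}\,dZ,
\]
so $\int k(X,Y)a(Y)\,dY=\pi^{-nd/2}\ell^2a(X)$. Finally, by the symmetry of $k$ and the inequality $s+s^{-1}\ge2$,
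\[
\int_U\int_Uk(X,Y)\,dY\,dX\le\int_U\int_Uk(X,Y)\frac{a(Y)}{a(X)}\,dY\,dX\le\pi^{-nd/2}\ell^2|U|.\qedhere
\]
\end{proof}

The last ingredient compares unions of the sets $\Omega(G)$ with unions of the ellipsoids from Lemma \ref{lem:lewis}.

\begin{lem}\label{lem:cover}
For finitely many positive definite $G_q$, let
\[
U=\bigcup_q\Omega(G_q),\qquad W=\bigcup_q\{X\in\R^{n\times d}:\tr(G_q^{-1}XX^T)\le n\}.
\]
Then $|W|\le\beta^{-1}(2\pi e/d)^{nd/2}|U|$.
\end{lem}

\begin{proof}
Let $\mathcal U$ and $\mathcal W$ be the sets of $n\times n$ matrices $g$ defined by the same conditions, with $gg^T$ in place of $XX^T$. Comparing \eqref{eq:bartlett} with its case $d=n$ gives $|U|=\nu(\mathcal U)$ and $|W|=\nu(\mathcal W)$, where
\[
d\nu(g)=\frac{c_{n,d}}{c_{n,n}}\,|\det g|^{d-n}\,dg.
\]
Right multiplication by an invertible matrix $h$ multiplies $\nu$-measure by $|\det h|^d$.

Let $g\in\mathcal W$, so that $x=G_q^{-1/2}g$ has $|x|^2\le n$ for some $q$. If $H>x^Tx$, then $xH^{-1/2}$ has operator norm less than $1$, and so $gH^{-1/2}\in\mathcal U$. By \eqref{eq:tail}, the random set $\mathcal UH^{1/2}$ therefore contains $g$ with probability at least $e^{-nd/2}$. Integrating over $\mathcal W$,
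\[
e^{-nd/2}\,\nu(\mathcal W)\le\mathbb{E}\,\nu(\mathcal UH^{1/2})=\nu(\mathcal U)\,\mathbb{E}(\det H)^{d/2}.
\]
Now apply \eqref{eq:moment}.
\end{proof}

In view of \eqref{eq:levels}, the next theorem contains Theorem \ref{thm:main}(i). It allows the system to vary with $q$, and assumes no relation among the sets.

\begin{thm}\label{thm:union}
Let $d\ge n$. For any countable family of systems $V^q$ in $\R^n$ and tuples $A^q$ of Borel subsets of $\R^d$,
\[
\Big|\bigcup_qV^q\big((A^q)^*\big)\Big|\le K_{n,d}\,\Big|\bigcup_qV^q(A^q)\Big|.
\]
Moreover, $K_{n,d}\le(cd/n)^{n(n+1)/2}$ for an absolute constant $c\ge1$.
\end{thm}

\begin{proof}
By Lemma \ref{lem:approx}, we may assume that the family is finite and the sets are elementary. Let $(G_q,\rho_q)$ be associated with $(V^q,A^q)$, and let $U$ and $W$ be as in Lemma \ref{lem:cover}. Partition $U$ into Borel sets $U_q\subseteq\Omega(G_q)$, and put
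\[
\rho=\sum_q|U_q|\,\rho_q.
\]
This function has integral $|U|$ and vanishes outside $S=\bigcup_qV^q(A^q)$. For $X\in U_q$ and $Y\in U_{q'}$ we have $XX^T+YY^T<G_q+G_{q'}$. So Proposition \ref{prop:overlap} and Lemma \ref{lem:hilbert} give
\begin{align*}
\int\rho^2&\le\frac{2^{nd/2}}\beta\sum_{q,q'}|U_q||U_{q'}|\det(G_q+G_{q'})^{-d/2}\\
&\le\frac{2^{nd/2}}\beta\int_U\int_U\det(XX^T+YY^T)^{-d/2}\,dX\,dY
\le\Big(\frac2\pi\Big)^{nd/2}\frac{\ell^2}\beta\,|U|.
\end{align*}
By Cauchy--Schwarz, $|U|^2\le|S|\int\rho^2$, and therefore $|U|\le(2/\pi)^{nd/2}\ell^2\beta^{-1}|S|$. Lemma \ref{lem:cover} now yields $|W|\le K_{n,d}|S|$. The rearranged union lies in $W$ by Lemma \ref{lem:lewis}, which proves the inequality.

It remains to estimate the constant. Put $x=(d-n+1)/4$, so that $\frac14\le\frac d{4n}\le x\le\frac d4$. By \eqref{eq:beta} and \eqref{eq:K},
\[
K_{n,d}=\prod_{j=1}^n\Big(\frac{4e}d\Big)^{d/2}\Gamma(x)^2\cdot
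\frac{\Gamma(\frac{d+j+1}2)^2}{\Gamma(\frac{d-j+1}2)^2}\cdot\frac1{\Gamma(\frac{j+1}2)^2}.
\]
We use Stirling's bounds $1\le\Gamma(s)/(\sqrt{2\pi}\,s^{s-1/2}e^{-s})\le e^{1/(12s)}$. The upper bound gives $\Gamma(x)^2\le13x^{-1}(d/4e)^{2x}$, so that
\[
\Big(\frac{4e}d\Big)^{d/2}\Gamma(x)^2\le\frac{52n}d\Big(\frac{4e}d\Big)^{(n-1)/2}.
\]
The ratio $\Gamma(\frac{d+j+1}2)/\Gamma(\frac{d-j+1}2)$ is a product of $j$ positive numbers with mean $d/2$, so it is at most $(d/2)^j$. The lower Stirling bound gives $\Gamma(\frac{j+1}2)^2\ge(j/2e)^j\ge e^{-n}(n/2e)^j$. On multiplying, the power of $d$ is $-n-n(n-1)/2+n(n+1)=n(n+1)/2$, and we obtain $K_{n,d}\le e^{O(n^2)}(d/n)^{n(n+1)/2}$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Integral inequalities}

\begin{cor}\label{cor:integral}
Let $d\ge n$, and let $\psi:[0,\infty]\to[0,\infty]$ be non-decreasing and left continuous. For every system in $\R^n$, every continuous coordinate increasing $\M$, and Borel $f_i:\R^d\to[0,\infty)$,
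\[
\int\psi(\square f^*)\le K_{n,d}\int\psi(\square f).
\]
In particular, if $\theta=(cd/n)^{(n+1)/(2d)}$ and $g_i(y)=f_i^*(\theta y)$, then
\[
\int\psi(\square g)\le\int\psi(\square f).
\]
\end{cor}

\begin{proof}
Each set $\{\psi>s\}$ is empty, all of $[0,\infty]$, or of the form $(\lambda,\infty]$. So the first claim follows from Theorem \ref{thm:union}, \eqref{eq:levels} and the layer-cake formula. For the second, note that $\square g(X)=\square f^*(\theta X)$ and $\theta^{nd}\ge K_{n,d}$.
\end{proof}

Thus for $d\ge n$ the inequality of \cite{Mel} holds for every system once the rearranged functions are contracted by the factor $\theta=1+O(\frac nd\log\frac{2d}n)$. Taking $\M(u)=\prod_iu_i^{c_i}$ with $c_i>0$ gives the sup-convolutions in Barthe's inequality for the maps $X\mapsto X^Tv_i$. Taking $p$-means gives their Borell--Brascamp--Lieb analogs.

\subsection{Unions of translates}

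Let $\Pi$ be the set of $n\times d$ matrices whose rows lie in $B$. For $d\ge n$, linear images of $\Pi$ cannot be packed into a Besicovitch type set.

\begin{cor}\label{cor:translates}
Let $d\ge n$. For countably many invertible $n\times n$ matrices $g_q$ and arbitrary $X_q\in\R^{n\times d}$,
\[
\Big|\bigcup_qg_q\Pi\Big|\le K_{n,d}\,\Big|\bigcup_q(X_q+g_q\Pi)\Big|.
\]
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:union}, with $V^q$ the columns of $g_q$ and $A_i^q$ the unit ball centered at the $i$th row of $g_q^{-1}X_q$.
\end{proof}

\section{Low dimensions}\label{sec:low}

When $d<n$ such packings exist. The digit construction below is a finite version of Sawyer's \cite{Saw}, which Wisewell \cite{Wis} extended to surfaces. We realize it as a superlevel set of a sup-convolution. Together with Theorem \ref{thm:lines}, this proves Theorem \ref{thm:main}(ii).

\begin{thm}\label{thm:low}
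If $d<n$, then $\sup_VC_d(V)=\infty$, the supremum being over systems in $\R^n$.
\end{thm}

\begin{proof}
Denote the rows of $X$ by $x_1,\dots,x_n$, and let $Y$ be the $d\times d$ matrix with columns $x_1,\dots,x_d$. Fix an integer $N\ge2$. Choose $d\times d$ matrices $Y^1,\dots,Y^J$ with columns in $B$, such that every matrix with columns in $B$ is within $1/N$ of some $Y^j$ in each column. Let $\delta=N^{-J}$. Each $a\in(\delta\mathbb{Z}\cap[0,1))^d$ has a base $N$ expansion
\[
a=\sum_{j=1}^Ja^j,\qquad a^j\in N^{-j}\{0,\dots,N-1\}^d.
\]
Put $b(a)=-\sum_jY^ja^j$ and
\[
S_a=\{X:\ x_1,\dots,x_{n-1}\in B,\ |x_n-Ya-b(a)|<d\delta\}.
\]
Let $S_a^0$ be the same set with $b(a)$ replaced by $0$.

Fix $x_1,\dots,x_{n-1}\in B$, and let $Y^j$ approximate $Y$. In the sum
\[
Ya+b(a)=\sum_l(Y-Y^l)a^l,
\]
the terms with $l<j$ together take at most $N^{(j-1)d}$ values. The term $l=j$ has norm at most $dN^{-j}$, and the later terms have total norm at most $2dN^{-j}$. So the corresponding section of $\bigcup_aS_a$ is covered by $N^{(j-1)d}$ balls of radius $4dN^{-j}$. The section of $\bigcup_aS_a^0$, however, contains $Y[0,1)^d$, which has volume $|\det Y|$. Integrating over $x_1,\dots,x_{n-1}$,
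\begin{equation}\label{eq:kakeya}
\Big|\bigcup_aS_a\Big|\le\omega_d^{\,n}\Big(\frac{4d}N\Big)^d,\qquad\Big|\bigcup_aS_a^0\Big|\ge c_0,
\end{equation}
where $c_0>0$ depends only on $n$ and $d$.

Define a system $V$, indexed by pairs $(a,k)$ with $1\le k\le n$, by $v_{a,k}=e_k+a_ke_n$ for $k\le d$ and $v_{a,k}=e_k$ for $k>d$. Let $A_{a,k}=B$ for $k<n$, and $A_{a,n}=b(a)+d\delta B$. Then
\[
S_a=\sum_kv_{a,k}\otimes A_{a,k},\qquad S_a^0=\sum_kv_{a,k}\otimes A_{a,k}^*.
\]
For $\eta>0$ put
\[
f_{a,k}=\one_{A_{a,k}\cup\eta B}+\one_{\eta B},\qquad
\M(u)=\max_a\ \min\{2u_{a,k},\,u_{a',k}:\ 1\le k\le n,\ a'\ne a\}.
\]
This $\M$ is continuous coordinate increasing. For $u$ with entries in $\{0,1,2\}$, we have $\M(u)>1$ exactly when there is an $a$ with $u_{a,k}\ge1$ for all $k$ and with all other entries equal to $2$.

Since $f_{a,k}^*\ge1$ on $A_{a,k}^*$ and $f_{a,k}^*(0)=2$, the set $\{\square f^*>1\}$ contains $\bigcup_aS_a^0$. The set $\{\square f>1\}$ lies within distance $O(\eta)$ of the compact set
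\[
\bigcup_a\sum_kv_{a,k}\otimes\big(\overline{A_{a,k}}\cup\{0\}\big).
\]
The latter differs from $\bigcup_aS_a$ by a null set, because $(v_{a,k})_k$ is a basis for each $a$. Letting $\eta\to0$ and using \eqref{eq:kakeya}, we get $C_d(V)\ge c_0\,\omega_d^{-n}(N/4d)^d$. As $N$ is arbitrary, the theorem follows.
\end{proof}

\section{The dual Brascamp--Lieb--Luttinger inequality}\label{sec:barthe}

The inequality of Brascamp, Lieb and Luttinger \cite{BLL} states that $\int\prod_if_i(X^Tv_i)\,dX$ does not decrease when the $f_i$ are rearranged. The adjoint of $X\mapsto X^Tv_i$ is $y\mapsto v_i\otimes y$. In our notation, and with $n$ allowed to differ from $m$ as PLI requires, \cite[Question 7.1]{Mel} asks when
\begin{equation}\label{eq:question}
\int\sup_{\sum_iv_i\otimes y_i=X}\ \prod_if_i(y_i)\,dX\ \ge\ \int\sup_{\sum_iv_i\otimes y_i=X}\ \prod_if_i^*(y_i)\,dX.
\end{equation}
By Theorem \ref{thm:lines}, it holds for all Borel $f_i$ if the $v_i$ lie on $n$ lines. We show that there is no other such system.

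A simple example shows what can go wrong. Let $d=1$, let $v_1,v_2,v_3$ be unit vectors in $\R^2$ with sum zero, and let each $-\log f_i$ be the gauge of $[-\frac23,\frac43]$. The integrand on the left of \eqref{eq:question} is $e^{-\|x\|_P}$, where $P$ is the convex hull of the segments $[-\frac23,\frac43]v_i$, and its integral is $2|P|$. Here $P$ is an equilateral triangle of area $4\sqrt3/3$. After rearrangement it becomes a regular hexagon of area $3\sqrt3/2$, which is larger by the factor $9/8$.

For general $d$ we differentiate the sup-convolution, much as Bobkov and Ledoux \cite{BL} do to pass from PLI to the log-Sobolev inequality. Fix a unit vector $\zeta\in\R^d$. For $|t|<1$, let $\|\cdot\|_t$ be the gauge of $B_t=B+t\zeta$, and let
\[
h_t(p)=|p|+t\,\zeta\cdot p
\]
be its support function. Write $du$ for the uniform probability measure on $S^{d-1}$. For $|s|<1$ and $0<\varepsilon<1$ define
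\[
J_\varepsilon(t,s)=\iint\Big(h_s\Big(\frac u{h_t(u)}+\frac{u'}{h_t(u')}\Big)-2+2\varepsilon\Big)_+h_t(u)\,h_t(u')\,du\,du'.
\]

\begin{lem}\label{lem:J}
For every $d\ge1$ there are $t,s\in(-1,1)$ and $\varepsilon\in(0,1)$ with $J_\varepsilon(t,s)<J_\varepsilon(0,0)$.
\end{lem}

\begin{proof}
Fix $t,k\in(-1,1)$, set $s=t+\varepsilon(k-t)$, and let $\varepsilon\to0$. Write $z=u/h_t(u)$, $z'=u'/h_t(u')$ and $p=z+z'$. Since $h_t(z)=h_t(z')=1$,
\[
2-h_t(p)=|z|+|z'|-|p|=\frac{|z||z'|\,|u-u'|^2}{|z|+|z'|+|p|},
\]
which is comparable to $|u-u'|^2$. Also,
\[
h_s(p)-2+2\varepsilon=\varepsilon\big(2+(k-t)\,\zeta\cdot p\big)-\big(2-h_t(p)\big).
\]
So the integrand vanishes unless $|u-u'|=O(\sqrt\varepsilon)$. In that range, uniformly in $u$,
\[
h_s(p)-2+2\varepsilon=\frac1{h_t(u)}\Big(2\varepsilon(1+k\,\zeta\cdot u)-\frac{|u-u'|^2}4\Big)+O(\varepsilon^{3/2}).
\]
As $r\downarrow0$ we have $\int(r-|u-u'|^2/4)_+\,du'\sim c_d\,r^{(d+1)/2}$ for some $c_d>0$. This includes $d=1$, where only $u'=u$ contributes. The error term is integrated over a set of measure $O(\varepsilon^{(d-1)/2})$, and is therefore negligible. Hence
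\[
\lim_{\varepsilon\to0}\frac{J_\varepsilon(t,\,t+\varepsilon(k-t))}{c_d\,(2\varepsilon)^{(d+1)/2}}
=\int(1+t\,\zeta\cdot u)(1+k\,\zeta\cdot u)^{(d+1)/2}\,du\eqqcolon R(t,k).
\]
Now $R(t,0)=1$ and $\partial_kR(t,0)=\frac{(d+1)t}{2d}$. So $R(\frac12,k)<1=R(0,0)$ for small negative $k$. With such a $k$ and $t=\frac12$, every sufficiently small $\varepsilon$ works.
\end{proof}

\begin{thm}\label{thm:counter}
Let $d\ge1$, and let $V$ be a system in $\R^n$ whose vectors do not lie on $n$ lines through the origin. Then \eqref{eq:question} fails for some integrable log-concave $f_i$, all of whose non-empty superlevel sets at positive heights are Euclidean balls.
\end{thm}

\begin{proof}
The system contains a basis, together with a vector parallel to no member of that basis. The normalizations described before Theorem \ref{thm:lines} apply to \eqref{eq:question} as well. After relabelling, we may therefore assume that $v_j=e_j$ for $j\le n$, and that $v_{n+1}=(b_1,\dots,b_n)$ with $b_1=b_2=1$.

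Take $t,s,\varepsilon$ from Lemma \ref{lem:J}, and let $\kappa,\delta>0$ be small. Put $\varphi_1=\varphi_2=\|\cdot\|_t$ and $\varphi_j=\kappa|\cdot|$ for $3\le j\le n$. Define
\[
f_j=e^{-\varphi_j}\ \ (j\le n),\qquad
f_{n+1}=e^{-2(1-\varepsilon)\|\cdot\|_s}\,\one_{\delta B_s},\qquad
f_i=\one_{\delta^2B}\ \ (i>n+1).
\]
These functions have the stated properties. Their rearrangements are given by the same formulas with $t=s=0$.

Let $\M$ be the product, and let $x_j$ denote the rows of $X$. The $\varphi_j$ are Lipschitz, so uniformly in $X$,
\[
\log\square f(X)=\sup_{z\in B_s}\Big(-\sum_{j=1}^n\varphi_j(x_j-\delta b_jz)-2(1-\varepsilon)\,\delta\,\|z\|_s\Big)+O(\delta^2).
\]
It follows that $\delta^{-1}\big(e^{\sum_j\varphi_j(x_j)}\,\square f(X)-1\big)$ is uniformly bounded for $\delta\le1$. When all $x_j\ne0$, it converges as $\delta\to0$ to
\[
\sup_{z\in B_s}\big(p\cdot z-2(1-\varepsilon)\|z\|_s\big)=\big(h_s(p)-2+2\varepsilon\big)_+,
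\qquad p=\sum_{j=1}^nb_j\nabla\varphi_j(x_j).
\]
The terms with $j\ge3$ change this limit by $O(\kappa)$, uniformly in $X$.

For the first two terms, use the coordinates $y=r(u+t\zeta)$ with $r>0$ and $u\in S^{d-1}$. Then $\|y\|_t=r$, the gradient of $\|\cdot\|_t$ at $y$ is $u/h_t(u)$, and $dy$ is a constant multiple of $r^{d-1}h_t(u)\,dr\,du$. So under the probability density proportional to $e^{-\|y\|_t}$, the variable $u$ has law $h_t(u)\,du$. By dominated convergence, with $Z=\prod_{j\le n}\int f_j$,
\[
\int\square f=Z\Big(1+\delta\big(J_\varepsilon(t,s)+O(\kappa)\big)+o(\delta)\Big).
\]
Rearrangement preserves $Z$, and the same computation gives
\[
\int\square f^*=Z\Big(1+\delta\big(J_\varepsilon(0,0)+O(\kappa)\big)+o(\delta)\Big).
\]
Choosing first $\kappa$ and then $\delta$ small, we get $\int\square f<\int\square f^*$.
\end{proof}

By the layer-cake formula, $C_d(V)>1$ for these systems. This completes the proof of Theorem \ref{thm:main}.

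Our counterexamples use level sets whose centers move with the level. They do not decide \eqref{eq:question} for indicator functions when $d\ge2$. That special case contains Schneider's conjecture on higher order difference bodies, for which see \cite{HLLP}. Note also that the function $\M$ in Theorem \ref{thm:low} was built for the purpose and is not the product. We leave the following open.

\begin{ques}
For fixed $n\ge2$, is $C_d(V)$ bounded uniformly over all $d\ge n$ and all systems? For $d<n$, does \eqref{eq:question} hold up to a factor depending only on $n$ and $d$?
\end{ques}

\end{document}
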